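\documentclass[10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\OPT}{\textsf{OPT}\xspace}
\newcommand{\ADAPT}{\textsf{ADAPT}\xspace}
\newcommand{\NONADAPT}{\textsf{NONADAPT}\xspace}
\newcommand{\OFFLINE}{\textsf{OFFLINE}\xspace}

\title{Discrete Stochastic Submodular Maximization:\\
Near-Optimal Adaptive Solutions with Few Alternations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of adaptivity in stochastic monotone submodular maximization. The optimal adaptive value is defined by $n$ alternations between maximizing and averaging, whereas the offline and non-adaptive values need only one. Let $\tau$ be the smallest probability of any state of any item. For arbitrary state-independent constraints and fixed $\eps$ and $\tau$, we prove that a $(1-\eps)$-optimal adaptive solution can be carried out in polynomial time, given an oracle for formulas with polylogarithmically many quantifier alternations. For a cardinality constraint, $O(\log n)$ alternations suffice. Hence approximating the adaptive optimum within a constant factor is not PSPACE-hard for any fixed $\tau$, unless PSPACE collapses to polylogarithmically many alternations. When the order of the decisions is fixed and each random outcome has bounded influence, a constant number of alternations suffices. In particular, stochastic MAX-3SAT with bounded occurrences of the random variables has an approximation scheme if and only if $\mathrm{P}=\mathrm{NP}$. The PSPACE-hardness previously stated for approximating that problem, on which the hardness proof for online Bayesian matching rests, would therefore imply $\mathrm{PH}=\mathrm{PSPACE}$.
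\end{abstract}

\section{Introduction}

In stochastic submodular maximization there are $n$ items, each in an independent random state that is revealed when the item is tested. One must test a feasible set of items, and the reward is a monotone submodular function of the items tested and the states found.

Hellerstein, Kletenik and Lin~\cite{HKL} compared three optima for this problem. The non-adaptive optimum \NONADAPT commits to a set in advance. The offline optimum \OFFLINE sees every state before choosing. The adaptive optimum \ADAPT lies between them: it chooses each item after seeing the earlier results. They bounded the ratios between these values in terms of $\tau$, the smallest probability of any state of any item.

It is now well understood that adaptivity can be worth a constant factor~\cite{AN,BSZ}. Much less is known about how hard it is to collect that factor. Part of the difficulty is inherited from the deterministic problem, where beating $1-\frac1e$ is NP-hard~\cite{Feige}. The question is how much difficulty adaptivity adds.

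The definitions suggest that it adds a great deal. \NONADAPT has the form $\max\E$ and \OFFLINE has the form $\E\max$, so both can be approximated within $1-\eps$ in the polynomial hierarchy PH. In contrast, \ADAPT has the form $\max\E\max\E\cdots$, with up to $n$ alternations. It is the value of a game against nature~\cite{Pap}, and such games are in general PSPACE-hard even to approximate~\cite{CFLS}. To our knowledge, PSPACE was the best upper bound for approximating \ADAPT within $1-\eps$, even for uniform binary states and a cardinality constraint.

Our main result is that almost all of these alternations can be removed. For every monotone submodular utility and all state-independent constraints,
\[ \Bigl(\frac{\log n}{\eps\tau}\Bigr)^{O(1/\eps)} \]
quantifier alternations suffice to approximate \ADAPT within $1-\eps$, and to carry out a solution that achieves this value. For a cardinality constraint, which includes Stochastic Max Coverage, the bound improves to $O(\log n/(\eps\tau)^4)$. The alternations measure computation, not rounds of testing. The solutions remain fully adaptive and always obey the constraints.

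The proof has three steps. First, we show that the tests of any decision tree can be rearranged, at a small loss, so that they come in decreasing order of scale. Second, within one scale we repeatedly reweight a strategy toward the plays that turn out well in hindsight. A few repetitions give an optimistic plan, which counts on somewhat better luck than nature provides. Third, we follow this plan while pretending that a few of the tests had different results. Each pretence costs little, because all tests in one scale have bounded influence.

Finally, the last two steps apply to any multistage problem with bounded influences. When each step offers boundedly many actions, they need only a constant number of alternations. This places the approximation of bounded-occurrence stochastic MAX-3SAT in PH. Unless $\mathrm{PH}=\mathrm{PSPACE}$, it contradicts a hardness lemma of Papadimitriou, Pollner, Saberi and Wajc~\cite{PPSW}. We discuss this in Section~\ref{sec:special}.

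\section{Preliminaries and Definitions}

We use the model of~\cite{HKL}. There are $n\ge2$ items and $\ell$ states. Item $i$ is in state $s$ with probability $p_{i,s}>0$, independently of the other items. We write $p_i$ for the distribution of item $i$, and set $\tau=\min_{i,s}p_{i,s}$. Note that $\ell\le1/\tau$.

A \emph{partial assignment} is a set $b$ of pairs $(i,s)$, with at most one pair for each item. The utility $g$ is a nonnegative function on partial assignments. If $i$ does not appear in $b$, the \emph{gain} of $(i,s)$ at $b$ is $g(b\cup\{(i,s)\})-g(b)$. We assume that $g$ is \emph{monotone} (gains are nonnegative) and \emph{submodular} (the gain of a pair does not increase when $b$ grows). Subtracting a constant, we may assume $g(\varnothing)=0$.

Suppose a partial assignment $b$ is built one pair at a time, and let $\Delta_e$ be the gain of pair $e$ when it is added. Submodularity gives
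\begin{equation}\label{eq:subset}
g(Y)\ge\sum_{e\in Y}\Delta_e\qquad\text{for every }Y\subseteq b.
\end{equation}
The \emph{weight} of a test of item $i$ at $b$ is the largest gain of a pair $(i,s)$ at $b$. The weight is known before the test is made, and the expected gain is at least $\tau$ times the weight.

\emph{State-independent constraints} are given by an arbitrary nonempty family of feasible sets of items. A set is \emph{admissible} if it is contained in a feasible set. An adaptive solution is a decision tree in which the items on each root-leaf path are distinct and form an admissible set. (An NP oracle can complete the final set to a feasible one, and by monotonicity this loses nothing.) \ADAPT is the largest expected utility of such a tree. Randomization does not increase this value.

\begin{lemma}\label{lem:U}
Let $U$ be the maximum of $g(b)$ over partial assignments whose items form an admissible set. Then $\tau U\le\ADAPT\le U$.
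\end{lemma}

\begin{proof}
The upper bound is immediate. For the lower bound, test the items of a maximizing $b$. Each pair of $b$ is realized with probability at least $\tau$, so the bound follows from monotonicity and~\eqref{eq:subset}.
\end{proof}

The input consists of the rational numbers $p_{i,s}$, a circuit computing $g$, and a circuit recognizing the feasible sets. We say that an algorithm \emph{uses $d$ alternations} if it has an oracle for quantified Boolean formulas with at most $d$ quantifier blocks. In polynomial time, one alternation gives $\mathrm{P}^{\mathrm{NP}}$, constantly many give PH, and an unrestricted number gives PSPACE.

We use alternations to approximate exponentially long sums. The next lemma is an iterated form of Stockmeyer's theorem~\cite{Sto}, and is proved in the appendix.

\begin{lemma}\label{lem:count}
Let $0<\gamma<1$. Suppose functions $f_1,\ldots,f_R$, on arguments of at most $M$ bits, are to be chosen in turn so that
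\[ \Bigl|f_r(x)-\ln\sum_{y\in Y_{r,x}}e^{\varphi_r(x,y)}\Bigr|\le\gamma,
\qquad\varnothing\ne Y_{r,x}\subseteq\{0,1\}^M. \]
Suppose that one deterministic algorithm, given $(r,x,y)$ and oracles for NP and $f_1,\ldots,f_{r-1}$, decides whether $y\in Y_{r,x}$ and computes $\varphi_r(x,y)$ within $\gamma/4$, in time $M$. Then the $f_r$ can be chosen to take values that are multiples of $\gamma/4$, and to be computable deterministically in time polynomial in $M$, $R$ and $1/\gamma$, using $O(R)$ alternations.
\end{lemma}

We also use the \emph{maximal coupling} of two distributions $p$ and $q$, where the support of $q$ lies in that of $p$. Having observed a \emph{real} outcome $R\sim p$, we produce a \emph{virtual} outcome $S$ as follows. With probability $\min\{1,q(R)/p(R)\}$ we set $S=R$. Otherwise we draw $S$ with probability proportional to $(q-p)_+$. Then $S\sim q$, and
\[ \Pr[R\ne S\mid S=s]=\theta(s):=\bigl(1-p(s)/q(s)\bigr)_+. \]
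With relative entropy measured in nats, we have
\begin{equation}\label{eq:coupling}
2\Pr[R\ne S]^2\le\KL(q\|p)
\qquad\text{and}\qquad
\E[\theta(S)^2]\le2\KL(q\|p).
\end{equation}
The first is Pinsker's inequality, and the second is due to Marton~\cite{Mar96}. To see the second, note that $\psi(x)=x-1-\ln x$ satisfies $\psi(x)\ge\frac12(1-x)_+^2$, and that $\sum_{s:q(s)>0}q(s)\psi(p(s)/q(s))\le\KL(q\|p)$.

\section{Related Work}

For a cardinality constraint, the Adaptive Greedy algorithm achieves $(1-\frac1e)\ADAPT$~\cite{GK,AN} and $(1-e^{-\tau})\OFFLINE$~\cite{HKL}. Feige's theorem~\cite{Feige} shows that approximating \ADAPT within a better constant is NP-hard. This holds even for $\tau=\frac12$, since the two states of an item may behave identically. Some oracle is therefore necessary for our results, unless $\mathrm{P}=\mathrm{NP}$.

Asadpour and Nazerzadeh proved an adaptivity gap of $\frac{e}{e-1}$ for matroid constraints~\cite{AN}. For general constraints, Hellerstein et al.\ proved a gap of at most $1/\tau$ for binary states~\cite{HKL}. Gupta, Nagarajan and Singla obtained a bound of $3$~\cite{GNS}, and Bradac, Singla and Zuzic obtained the tight bound of $2$~\cite{BSZ}. Because these gaps exceed~$1$, no method that returns a non-adaptive solution can approach \ADAPT, however much computation it uses. Approximation schemes for the adaptive optimum are known for special objectives, such as the largest value observed~\cite{FLX,SS}.

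\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & State-Independent & Cardinality\\\hline
Polynomial time & no constant~\cite{ALMSS} & $1-\frac1e$~\cite{GK}\\\hline
Best non-adaptive solution & $\frac12$~\cite{BSZ}$^\dagger$ & $1-\frac1e$~\cite{AN}$^\dagger$\\\hline
Few alternations &
\begin{tabular}{c}$\boldsymbol{1-\eps}$\\ $\boldsymbol{(\log n)^{O(1/\eps)}}$ \textbf{alternations}\end{tabular} &
\begin{tabular}{c}$\boldsymbol{1-\eps}$\\ $\boldsymbol{O(\log n)}$ \textbf{alternations}\end{tabular}\\\hline
Polynomial space & $1$ & $1$\\\hline
\end{tabular}}
\caption{Fractions of \ADAPT that can be achieved, for fixed $\eps$ and $\tau$}
\label{tbl}
\end{table}

Table~\ref{tbl} compares these guarantees with ours, which appear in bold. The entry ``no constant'' assumes $\mathrm{P}\ne\mathrm{NP}$, and holds because maximum independent set is a special case. A dagger marks a bound that was proved for all $\tau$, under somewhat stronger assumptions on $g$.

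Condon, Feigenbaum, Lund and Shor proved that stochastic MAX-3SAT is PSPACE-hard to approximate~\cite{CFLS}. Papadimitriou et al.\ built on this result in their study of online Bayesian matching~\cite{PPSW}. Teng and Yang~\cite{TY} describe later hardness results in that line of work.

Several of our tools come from other areas. The reweighting in Section~\ref{sec:process} is the expectation-maximization update of Dayan and Hinton~\cite{DH}, also called reward-weighted regression or success conditioning. Its behavior is studied in~\cite{Str,Russo,BS}. Lemma~\ref{lem:high} adapts a familiar potential argument, found in Arimoto's analysis of his capacity algorithm~\cite{Ari} and in analyses of policy gradient methods~\cite{AKLM}. Coupling two sequences one step at a time is Marton's method for proving concentration of measure~\cite{Mar86,Mar96}. Discarding every $L$-th scale is the shifting technique of Hochbaum and Maass~\cite{HM}. Reweighting by itself controls only an exponential moment of the utility, up to an exponentially large factor. Our contributions are the passage from that estimate to a solution of near-optimal expected utility, and the rearrangement that makes this possible for every submodular instance.

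\section{An Approximation Scheme for Bounded Influences}\label{sec:process}

In this section we consider a general multistage problem, which we call a \emph{process}. A process has $T$ steps. A \emph{history} of length $t$ is a sequence $h=(a_1,s_1,\ldots,a_t,s_t)$ of actions and outcomes. If $t<T$, the player next chooses an action $a$ from a nonempty set $A(h)$. This set depends only on $a_1,\ldots,a_t$ and has at most $B$ members, where $B\ge2$. Nature then draws an outcome from a distribution that depends only on $t$ and $a$. We consider only outcomes of positive probability. A history $z$ of length $T$ has payoff $F(z)$, and \OPT is the largest expected payoff of a strategy.

Each step $t$ has an \emph{influence bound} $c_t>0$: changing $s_t$ alone changes $F$ by at most $c_t$. We place no restriction on the effect of the actions. The steps form $J$ consecutive \emph{blocks}, and $c_t$ is constant on each block. Let $C=\sum_tc_t$. The distributions and the $c_t$ are given explicitly as rationals, while $A(h)$ and the rational number $F(z)$ are computable in polynomial time with an NP oracle.

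\begin{theorem}\label{thm:process}
Given a process and a rational $0<\eta<1$, one can deterministically compute a number $V\ge\OPT-\eta C$, and carry out a randomized strategy with expected payoff at least $V$. The running time is polynomial in the input length and $1/\eta$, using $O(J\log B/\eta^2)$ alternations.
\end{theorem}

The number of alternations does not depend on $T$. To prove the theorem, we construct a substitute $G(h)$ for the optimal value of each history. Set
\[ D=\lceil2\log_2B/\eta^2\rceil,\qquad\gamma=\eta^2/20. \]
On histories of length $T$ let $G=F$. We treat the blocks from last to first. Consider a block that consists of steps $t_0+1,\ldots,t_1$ and has influence bound $c$. Suppose $G$ is already defined on histories of length $t_1$, and let $\lambda=c/\eta$.

We define randomized strategies $\pi_0,\ldots,\pi_D$ for this block. Let $\pi_0(\cdot\mid h)$ be uniform on $A(h)$. Given $\pi_d$ and a history $h$ with $t_0\le|h|\le t_1$, let
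\[ Q_d(h)=\ln\E\bigl[e^{G(z)/\lambda}\bigr], \]
where $z$ is obtained by following $\pi_d$ from $h$ to the end of the block. For $|h|<t_1$, define $Q_d(h,a)$ in the same way, but with the first action fixed to be $a$. If $p$ is the distribution of the outcome of $a$, then
\begin{equation}\label{eq:bellman}
e^{Q_d(h)}=\sum_a\pi_d(a\mid h)\,e^{Q_d(h,a)},
\qquad
e^{Q_d(h,a)}=\sum_sp(s)\,e^{Q_d(h,a,s)}.
\end{equation}
Let $\tilde Q_d(h,a)$ be an approximation of $Q_d(h,a)$ with additive error at most $\gamma$, and set
\begin{equation}\label{eq:update}
\pi_{d+1}(a\mid h)=\frac{\pi_d(a\mid h)\,e^{\tilde Q_d(h,a)}}{\sum_{a'}\pi_d(a'\mid h)\,e^{\tilde Q_d(h,a')}}.
\end{equation}
Finally, for $t_0\le|h|<t_1$, define
\begin{equation}\label{eq:G}
G(h)=\lambda\cdot\max_{0\le d<D}\ \max_{a\in A(h)}\tilde Q_d(h,a).
\end{equation}
We will use the following bound twice:
\begin{equation}\label{eq:dom}
Q_d(h)\le G(h)/\lambda+\gamma\qquad\text{for }d<D\text{ and }t_0\le|h|\le t_1.
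\end{equation}
For $|h|=t_1$ it holds because $Q_d(h)=G(h)/\lambda$. For shorter histories it holds because $Q_d(h)\le\max_aQ_d(h,a)$ by~\eqref{eq:bellman}.

We first show that $G$ is not much smaller than the optimum.

\begin{lemma}\label{lem:high}
$G(\varnothing)\ge\OPT-\frac{13}{20}\eta C$.
\end{lemma}

\begin{proof}
Fix an optimal strategy. Let $H_t$ be its random history after $t$ steps, and let $A_{t+1}$ be its next action. Fix a block as above, let $m=t_1-t_0$, and define
\[ \Phi_d=\E\sum_{t=t_0}^{t_1-1}\ln\frac1{\pi_d(A_{t+1}\mid H_t)}. \]
Then $\Phi_0\le m\ln B$ and $\Phi_D\ge0$. For all $h$ and $a$ in the block,
\begin{align*}
\ln\frac{\pi_{d+1}(a\mid h)}{\pi_d(a\mid h)}
&\ge Q_d(h,a)-Q_d(h)-2\gamma\\
&\ge\sum_sp(s)\,Q_d(h,a,s)-Q_d(h)-2\gamma,
\end{align*}
where the first inequality uses~\eqref{eq:update} and the first identity in~\eqref{eq:bellman}, and the second applies Jensen's inequality to the second identity.

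Substitute $(h,a)=(H_t,A_{t+1})$, take expectations, and sum over the block. The right side telescopes, so
\begin{align*}
\Phi_d-\Phi_{d+1}
&\ge\E[Q_d(H_{t_1})]-\E[Q_d(H_{t_0})]-2\gamma m\\
&\ge\frac1\lambda\E\bigl[G(H_{t_1})-G(H_{t_0})\bigr]-3\gamma m,
\end{align*}
by~\eqref{eq:dom}. Averaging over $d=0,\ldots,D-1$ gives
\[ \E\bigl[G(H_{t_1})-G(H_{t_0})\bigr]
\le\lambda m\Bigl(\frac{\ln B}D+3\gamma\Bigr)\le\frac{13}{20}\eta cm. \]
Now sum over the blocks, and note that $\E[G(H_T)]=\OPT$.
\end{proof}

The quantities $Q_d$ give extra weight to lucky outcomes, so it is not evident that any strategy comes close to $G(\varnothing)$. The next lemma provides one.

\begin{lemma}\label{lem:real}
There is a strategy with expected payoff at least $G(\varnothing)-\frac9{40}\eta C$.
\end{lemma}

\begin{proof}
The strategy maintains a virtual history $h$, which has the same actions as the real history but possibly different outcomes. At $h$ it finds a pair $(d,a)$ attaining the maximum in~\eqref{eq:G}, and plays $a$. This is legal because the available actions do not depend on outcomes. Let $p$ be the distribution of the outcome of $a$, and let
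\[ q(s)=\frac{p(s)\,e^{G(h,a,s)/\lambda}}Z,\qquad Z=\sum_sp(s)\,e^{G(h,a,s)/\lambda}. \]
The strategy observes the real outcome, converts it into a virtual outcome $S\sim q$ by the maximal coupling, and moves to the virtual history $(h,a,S)$.

By the choice of $(d,a)$, followed by~\eqref{eq:bellman} and~\eqref{eq:dom},
\[ G(h)/\lambda\le Q_d(h,a)+\gamma\le\ln Z+2\gamma. \]
The definition of $q$ gives $\E[G(h,a,S)]=\lambda\ln Z+\lambda\KL(q\|p)$. Let $\delta$ be the probability that the real and virtual outcomes differ. Then
\begin{align*}
\E[G(h,a,S)]-c\delta
&\ge G(h)-2\lambda\gamma+2\lambda\delta^2-c\delta\\
&\ge G(h)-2\lambda\gamma-\frac{c^2}{8\lambda}
=G(h)-\frac9{40}\eta c,
\end{align*}
where the first inequality uses~\eqref{eq:coupling} and the second minimizes over $\delta$.

Let $z$ be the final virtual history, and let $I$ be the set of steps at which the two outcomes differ. Summing over all steps,
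\[ \E\Bigl[F(z)-\sum_{t\in I}c_t\Bigr]\ge G(\varnothing)-\frac9{40}\eta C. \]
Changing the outcomes in $I$ one at a time shows that the real payoff is at least $F(z)-\sum_{t\in I}c_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
We choose the $JD$ functions $\tilde Q_d$ by Lemma~\ref{lem:count}, in the order in which they were defined. The number $e^{Q_d(h,a)}$ is a sum over the continuations of $(h,a)$ to the end of the block. The logarithm of each summand is $G(z)/\lambda$ plus at most $2T$ terms of the form $\ln p(s)$ or $\ln\pi_d(a'\mid h')$. By~\eqref{eq:update}, $\pi_d(a'\mid h')$ is proportional to $\exp\sum_{e<d}\tilde Q_e(h',a')$. The value $G(z)$ is given either by $F$ or by~\eqref{eq:G} for the next block. So each logarithm can be approximated in polynomial time from earlier functions.

The numbers involved stay short: each block increases $\max|G|$ by at most its own $\lambda\gamma$, and the $\tilde Q_d$ are multiples of $\gamma/4$. Hence one polynomial $M$ serves for all levels, and Lemma~\ref{lem:count} evaluates every $\tilde Q_d$ using $O(JD)$ alternations.

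Output $V=G(\varnothing)-\eta C/4$. By Lemma~\ref{lem:high}, $V\ge\OPT-\eta C$. The only irrational numbers needed to run the strategy of Lemma~\ref{lem:real} are the probabilities in the coupling. Sampling with polynomially many bits of precision, on the same supports, changes the expected payoff by at most $\eta C/40$. The expected payoff is therefore at least $V$.
\end{proof}

\section{An Approximation Scheme for State-Independent Constraints}\label{sec:main}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $0<\eps\le\frac12$. For Stochastic Submodular Maximization with state-independent constraints, one can deterministically compute a number $V$ with
\[ (1-\eps)\ADAPT\le V\le\ADAPT, \]
and carry out a randomized adaptive solution with expected utility at least $V$. The algorithm uses $d=(\log n/(\eps\tau))^{O(1/\eps)}$ alternations, and its running time is polynomial in $d$ and the input length.
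\end{theorem}

Suppose that $\eps$ is fixed and $1/\tau$ is at most polylogarithmic in $n$. If approximating \ADAPT within $1-\eps$ were PSPACE-hard, then all of PSPACE could be decided in polynomial time using polylogarithmically many alternations. No such collapse is known, and it is false relative to an oracle, by the circuit lower bound for parity~\cite{Has}.

We cannot apply Theorem~\ref{thm:process} directly. A single test may be worth a constant fraction of \ADAPT, and a tree may make such a test at any depth. The obvious process therefore has $C$ as large as $n\cdot\ADAPT$. We will instead make the heavy tests first. The difficulty is that the tree chooses its heavy tests using the results of light ones. We overcome it by noting that heavy tests are few, so they carry little information about the light results.

We compute the number $U$ of Lemma~\ref{lem:U} with an NP oracle. If $U=0$ there is nothing to do. Otherwise we scale $g$ so that $U=1$. Then $\ADAPT\ge\tau$, every test in a solution has weight at most $1$, and the gains along any path sum to at most $1$. It suffices to achieve the ratio $1-5\eps$ when $L=1/\eps$ is an integer and $L\ge2$. Set
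\[ W=\Bigl\lceil\frac1{\eps\tau}\Bigr\rceil,\qquad
J=\lceil\log_2(nW)\rceil+1,\qquad
\Lambda=\lceil\log_2(n\ell+1)\rceil,\qquad
\beta=4J^2W^4\Lambda. \]
Note that $1/W\le\eps\ADAPT$. For an offset $u\in\{0,\ldots,L-1\}$ and $j\ge1$, let
\[ \sigma_j=\beta^{\,u-(j-1)L},\qquad T_j=\min\{n,\ W\beta^{L-1}/\sigma_j\}. \]
Each $T_j$ is a positive integer, and
\begin{equation}\label{eq:sizes}
\sigma_jT_j\le W\beta^{L-1},\qquad
\sigma_j\sum_{j'<j}T_{j'}\le W\beta^{L-1}\sum_{m\ge1}\beta^{-mL}\le\frac{2W}\beta.
\end{equation}

We define a process $\mathcal P_u$ with $J$ blocks. Block $j$ has $T_j$ steps, each with $c_t=\sigma_j$. At each step the player either passes, which has a fixed dummy outcome, or tests a new item that keeps the tested set admissible. For a complete history $z$, let $N(z)$ be the set of steps at which a test is made. For $Y\subseteq N(z)$, let $z_Y$ be the partial assignment found at the steps in $Y$. The payoff is
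\begin{equation}\label{eq:F}
F(z)=\min_{Y\subseteq N(z)}\Bigl(g(z_Y)+\sum_{t\in N(z)\setminus Y}c_t\Bigr).
\end{equation}
Both $F$ and the available actions can be computed with an NP oracle. Taking $Y=N(z)$ shows that the payoff never exceeds the true utility.

The $c_t$ are valid influence bounds. Indeed, suppose $z'$ differs from $z$ only in the outcome of step $t$, and let $Y$ attain the minimum for $z$. Using $Y\setminus\{t\}$ for $z'$ gives $F(z')\le F(z)+c_t$, by monotonicity. The reverse inequality is symmetric.

\begin{lemma}\label{lem:sort}
For some offset $u$, the optimal value of $\mathcal P_u$ is at least $(1-4\eps)\ADAPT$.
\end{lemma}

\begin{proof}
Fix an optimal decision tree, and consider its random root-leaf path. We discard some of its tests, sort the others, and then show that the sorted sequence can be imitated online. The strategy that we construct need not be efficient.

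\emph{Discarding tests.} A test is in \emph{layer} $j$, for $1\le j\le J$, if its weight lies in $(\beta\sigma_{j+1},\sigma_j]$. A test is \emph{retained} if it is in some layer and the total weight on the path, up to and including this test, is at most $W$. Both properties are determined by the node of the tree, before the result of the test is seen. Since $\sigma_1\ge1$, a test can fail to be retained for only three reasons.
\begin{enumerate}
\item The total weight exceeds $W$. The expected total weight of the path is at most $\ADAPT/\tau$, so by Markov's inequality this happens with probability at most $\eps\ADAPT$. The gains on a path sum to at most $1$, so the expected gain lost is at most $\eps\ADAPT$.
\item Its weight lies in one of the intervals $(\sigma_{j+1},\beta\sigma_{j+1}]$. These intervals are disjoint for different offsets. We fix an offset for which the expected gain lost is at most $\ADAPT/L=\eps\ADAPT$.
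\item Its weight is at most $\sigma_{J+1}\le2^{-(J-1)}\le1/(nW)$. The total gain of such tests is at most $1/W\le\eps\ADAPT$.
\end{enumerate}

\emph{Sorting.} Let $X_j$ list the items and states of the retained tests in layer $j$, in their order on the path. Each of these tests has weight more than $\sigma_j\beta^{1-L}$, and their total weight is at most $W$. So there are at most $T_j$ of them, and we pad $X_j$ at the end with passes to length $T_j$. Then
\[ X=(X_1,\ldots,X_J)=(A_1,S_1,\ldots,A_T,S_T) \]
is a random complete history of $\mathcal P_u$. Let $\Delta_t$ and $w_t$ be the gain and weight that the test in position $t$ had \emph{on the original path}. For a pass, let both be zero. We have shown that
\begin{equation}\label{eq:retained}
\E\sum_t\Delta_t\ge(1-3\eps)\ADAPT.
\end{equation}

Let $q_t$ be the conditional distribution of $S_t$ given $A_1,S_1,\ldots,A_t$. It may differ from the true distribution $p_{A_t}$, because the earlier blocks $X_{<j}$ can reveal something about the states in block $j$. (For a pass, $p_{A_t}$ is the point mass on the dummy outcome.) We now bound this difference.

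Let $t$ be the $r$-th step of block $j$, and let $Z_t$ consist of $A_t$ and the first $r-1$ entries of $X_j$. Given $Z_t$ alone, $S_t$ has distribution exactly $p_{A_t}$. This is trivial for a pass. Otherwise, condition further on the node at which the $r$-th retained test of layer $j$ is made. Reaching that node determines $Z_t$, and is independent of the state of the item tested there.

It follows that $\E[\KL(q_t\|p_{A_t})]$ equals the conditional mutual information $I(S_t;X_{<j}\mid Z_t)$. By the chain rule,
\begin{equation}\label{eq:info}
\sum_{t\in\text{block }j}\E[\KL(q_t\|p_{A_t})]
\le I(X_j;X_{<j})\le H(X_{<j})\le\Lambda\sum_{j'<j}T_{j'},
\end{equation}
where the last inequality holds because each entry $(A_t,S_t)$ takes at most $n\ell+1$ values.

\emph{Imitating the sorted sequence.} The strategy for $\mathcal P_u$ generates a virtual copy of $X$. At step $t$, it draws $A_t$ from its conditional distribution given the virtual history, and plays it. It observes the real outcome $R_t\sim p_{A_t}$, and produces $S_t\sim q_t$ by the maximal coupling. The virtual history then has exactly the distribution of $X$, so all actions are legal.

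The distribution of each new virtual entry, given the whole past, depends only on the earlier virtual entries. Therefore
\[ \Pr[R_t\ne S_t\mid X]=\theta_t:=\bigl(1-p_{A_t}(S_t)/q_t(S_t)\bigr)_+. \]
For the analysis, draw a path of the tree from its conditional distribution given $X$, using fresh randomness. This defines $\Delta_t$ and $w_t$. Given this path, the probability that $R_t\ne S_t$ is still $\theta_t$.

We claim that the payoff of the real history $z$ is at least $\sum_{t:R_t=S_t}\Delta_t$. Consider any $Y$ in~\eqref{eq:F}. At the steps with $R_t=S_t$, the real tests are pairs from the path. By monotonicity and~\eqref{eq:subset}, $g(z_Y)$ is at least the sum of $\Delta_t$ over those steps that lie in $Y$. Each such test outside $Y$ contributes $c_t\ge w_t\ge\Delta_t$. This proves the claim, so the expected payoff is at least
\begin{equation}\label{eq:loss}
\E\sum_t\Delta_t-\E\sum_tw_t\theta_t.
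\end{equation}

In block $j$ we have $w_t\le\sigma_j$ and $\sum_tw_t\le W$. With all sums over $t$ restricted to this block,
\begin{align*}
\Bigl(\E\sum_tw_t\theta_t\Bigr)^2
&\le\E\Bigl[\sum_tw_t^2\Bigr]\cdot\E\Bigl[\sum_t\theta_t^2\Bigr]\\
&\le\sigma_jW\cdot2\Lambda\sum_{j'<j}T_{j'}\\
&\le\frac{4W^2\Lambda}\beta=\frac1{J^2W^2},
\end{align*}
where the first inequality is Cauchy--Schwarz, the second uses~\eqref{eq:coupling} and~\eqref{eq:info}, and the third uses~\eqref{eq:sizes}. Adding the $J$ blocks, the second term of~\eqref{eq:loss} is at most $1/W\le\eps\ADAPT$. The lemma now follows from~\eqref{eq:retained}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:sizes}, each process $\mathcal P_u$ has $C\le JW\beta^{L-1}$. Apply Theorem~\ref{thm:process} to each of them, with $B=n+1$ and
\[ \eta=\frac1{JW^2\beta^{L-1}}, \]
so that $\eta C\le1/W\le\eps\ADAPT$. Choose the offset that gives the largest $V$, and carry out its strategy. By Lemma~\ref{lem:sort}, $V\ge(1-5\eps)\ADAPT$. The strategy is an adaptive solution whose utility is at least its payoff. Its expected utility is thus at least $V$, which also shows that $V\le\ADAPT$.

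Since $\ell\le W$, both $J$ and $\Lambda$ are $O(\log n+\log W)$. The number of alternations is therefore $O(J\log n/\eta^2)=(W\log n)^{O(L)}$.
\end{proof}

Theorem~\ref{thm:main} does not give a polylogarithmic bound when $\tau$ is polynomially small. We also have not determined whether, for fixed $\eps$ and $\tau$, the number of alternations must grow with $n$.

\section{Fewer Alternations for Special Cases}\label{sec:special}

Under a cardinality constraint the heavy tests use little of the budget, so a single block is enough.

\begin{theorem}\label{thm:card}
For a cardinality constraint, and in particular for Stochastic Max Coverage, Theorem~\ref{thm:main} holds with $d=O(\log n/(\eps\tau)^4)$.
\end{theorem}

\begin{proof}
Let $k$ be the number of tests allowed, where $1\le k\le n$. Scale so that $U=1$, and let $c=1/(\eps\tau k)$. While fewer than $k$ items have been tested and some untested item has weight more than $c$, test the first such item. Let $b$ be the resulting partial assignment, and let $K=|b|$. Each of these tests has expected gain at least $\tau c$, and together they form an adaptive solution. Hence
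\[ \E[K]\le\frac{\ADAPT}{\tau c}=\eps k\cdot\ADAPT. \]

If $K<k$, consider the process with $k-K$ steps in which the player passes or tests a new item, and the payoff is the utility of $b$ together with the new pairs. By submodularity, every new pair has gain between $0$ and $c$ at every extension of $b$. So $c$ is an influence bound for all steps, and $C\le1/(\eps\tau)$. Let $\OPT_b$ be the optimum of this process. Theorem~\ref{thm:process}, with $J=1$ and $\eta=(\eps\tau)^2$, gives a strategy and a guarantee $V_b\ge\OPT_b-\eps\tau$. If $K=k$, set $V_b=\OPT_b=g(b)$.

Fix an optimal tree, and let $v_b\le1$ be its expected utility conditioned on $b$, so that $\E[v_b]=\ADAPT$. We claim that $\OPT_b\ge(1-K/k)v_b$. Choose $k-K$ of the $k$ depths uniformly at random, and walk down the tree. If the current item appears in $b$, use its known state. Otherwise test it if its depth was chosen, and draw an imaginary state from its distribution if not. The path has the correct conditional distribution and is independent of the chosen depths. We obtain all of its pairs at those depths, so~\eqref{eq:subset} proves the claim.

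Our solution therefore has expected utility at least
\[ \E[\max\{V_b,0\}]\ge\ADAPT-\frac{\E[K]}k-\eps\tau\ge(1-2\eps)\ADAPT. \]
The expectation on the left is a sum of nonnegative terms, indexed by the full assignments. Treat $b$ as part of the argument of each function in Lemma~\ref{lem:count}. One more level of that lemma then approximates the expectation from below within a factor $1-\eps$. This gives $V$, and rescaling $\eps$ finishes the proof.
\end{proof}

The factor $\log n$ in Theorem~\ref{thm:card} comes only from the choice of the next item. Suppose instead that the items are offered in a fixed order, that each must be tested or discarded at once, and that every gain is at most $1$. This is a process with $B=2$, $J=1$ and $C=n$. For any constraints and any $\tau$, Theorem~\ref{thm:process} comes within $\eps n$ of the best such solution using $O(1/\eps^2)$ alternations.

The same observation applies to stochastic MAX-3SAT, also called MAX-SSAT~\cite{CFLS}. In this problem the variables of a 3CNF formula are set in a given order, some by the player and the others by fair coins. The objective is the expected number of satisfied clauses.

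\begin{corollary}\label{cor:ssat}
If each random variable occurs in at most $r$ clauses, where $r\ge1$, then MAX-SSAT can be approximated within $1-\eps$ in polynomial time using $O(r^2/\eps^2)$ alternations. For fixed $r$, the problem has a polynomial-time approximation scheme if and only if $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Let there be $m$ clauses, all nonempty, and delete the variables that occur in none. Make each remaining variable a step. A variable of the player has two actions and a dummy outcome. A random variable has one action and two outcomes. Then $B=2$, $J=1$ and $c_t=r$, so $C\le3mr$. Random play shows that $\OPT\ge m/2$. Apply Theorem~\ref{thm:process} with $\eta=\eps/(6r)$.

If $\mathrm{P}=\mathrm{NP}$, a constant number of alternations can be simulated in polynomial time. Conversely, MAX-3SAT is a special case, and it has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$~\cite{ALMSS}.
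\end{proof}

Lemma~2.3 in the arXiv version of~\cite{PPSW} states that, for some constants $r$ and $\alpha<1$, it is PSPACE-hard to approximate this problem within $\alpha$. By Corollary~\ref{cor:ssat}, that statement implies $\mathrm{PH}=\mathrm{PSPACE}$. There is no conflict with the original theorem of Condon et al.~\cite{CFLS}, which does not bound the occurrences of the random variables. The bound is added in~\cite{PPSW}, where it is the starting point of the hardness proof for online Bayesian matching. Unless $\mathrm{PH}=\mathrm{PSPACE}$, PSPACE-hardness of approximating that matching problem therefore needs a different proof. We do not claim that it is false for general weighted instances, and the algorithmic results of~\cite{PPSW} are unaffected.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:count}}

We use Stockmeyer's theorem~\cite{Sto} in the following form, which holds relative to any oracle $\mathcal O$. Given a circuit with $\mathcal O$-gates and $\delta>0$, the number of inputs it accepts can be approximated within a factor $1+\delta$, deterministically, in time polynomial in the circuit size and $1/\delta$, with an oracle for $\Sigma_2^{\mathcal O}$.

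Let $f_0$ be the characteristic function of SAT, and suppose $f_1,\ldots,f_{r-1}$ have been chosen. Let $\mathcal O$ give access to $f_0,\ldots,f_{r-1}$. Fix $x$, and let $\tilde\varphi(y)$ be the computed approximation of $\varphi_r(x,y)$. Find $\varphi^*=\max_{y\in Y_{r,x}}\tilde\varphi(y)$ with an $\mathrm{NP}^{\mathcal O}$ oracle. Let $K=\lceil2^{M+3}/\gamma\rceil$, and for $y\in Y_{r,x}$ let $m_y$ be a nonnegative integer within $1$ of $Ke^{\tilde\varphi(y)-\varphi^*}$, computed by a fixed polynomial-time rule.

The unrounded terms sum to at least $K$, and the total rounding error is at most $2^M\le\gamma K/8$. So rounding changes the logarithm of the sum by at most $\gamma/4$. The integer $\sum_ym_y$ counts the pairs $(y,v)$ with $y\in Y_{r,x}$ and $1\le v\le m_y$, and Stockmeyer's theorem gives its logarithm within $\gamma/4$. Add $\varphi^*-\ln K$, round to a multiple of $\gamma/4$, and call the result $f_r(x)$. The four errors, including that of $\tilde\varphi$, add up to at most $\gamma$.

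Thus $f_r$ is a single-valued function, and the statement ``$f_r(x)=v$'' is a $\Sigma_3^{\mathcal O}$ predicate. Its time bound is one fixed polynomial in $M$, $R$ and $1/\gamma$. We must combine these predicates without multiplying the running time at each level.

An alternating machine verifies ``$f_r(x)=v$'' as follows. It runs through the three quantifier blocks. It then guesses existentially the answers to all oracle calls in the remaining deterministic computation, and checks that this computation accepts. Finally it chooses one of the calls universally, and verifies the guessed answer recursively. This is correct because every call has exactly one correct answer. A claim about $f_0$ is verified with a single quantifier block.

Each branch makes at most one recursive call per level. The machine therefore runs in time polynomial in $M$, $R$ and $1/\gamma$, with $O(R)$ alternations. The Cook--Levin construction turns it into a quantified formula of polynomial size with $O(R)$ blocks. With one more existential block, we find the value $f_r(x)$ by prefix search. \qed

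\end{document}
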